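# Patrolling Products of Many Mazes with Two Bits of Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a single agent with sensing range $V=1$ needs to patrol a Cartesian product of mazes, where a maze is a finite connected subset of $\mathbb Z^d$ with at least two cells. Amir, Rabinovich and Bruckstein showed that $1$ bit suffices when all factors are straight paths. We show that $2$ bits suffice for factors of any shape, provided there are enough of them. If each factor has at most $n$ cells, any $k\ge C_d\log n$ factors will do, where $C_d$ depends only on $d$. Thus every sufficiently high power of a maze can be patrolled with $2$ bits, however much memory the maze itself requires. We also exhibit a planar maze none of whose powers can be patrolled with $1$ bit and $V=1$, so the number of bits is optimal. The lower bound is a parity obstruction. The upper bound stores a larger automaton in the agent's position, and uses a list-decodable code to keep this storage clear of the routes that cover the environment.

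## 1 Introduction

An agent *patrols* a graph if it visits every vertex again and again, from whichever vertex and memory state it starts. Amir, Rabinovich and Bruckstein [3] proved that an agent with a compass, sensing range $V=1$ and a single bit of memory can patrol a rectangular grid of any dimension. A grid is a product of paths, and a long path already requires one bit. Their theorem therefore says that multiplying paths costs no additional memory. They suggested that their algorithm might also save memory on products of other lattice regions.

We ask whether taking products can remove the cost of the factors themselves. Let $\mathrm{bits}(G)$ be the least integer number of bits with which a maze $G$ can be patrolled when $V=1$. This quantity is unbounded over all mazes. *What happens to $\mathrm{bits}(G^k)$ as $k$ grows?*

One might expect it to increase. The agent has to reach every combination of positions in $k$ copies of $G$, including those in which it is lost in all the copies at once. We show instead that

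$$\max_G\ \limsup_{k\to\infty}\ \mathrm{bits}(G^k)=2,$$

where the maximum is over all mazes in all dimensions.

Theorem 3.1 gives the lower bound: there is a planar maze, made of one room and a few corridors, with no power that can be patrolled with $1$ bit and $V=1$. A $1$-bit algorithm would have to pair up a certain set of $3^k$ sensory inputs, and this number is odd.

Theorem 4.6 gives the upper bound, and allows the factors to differ. Every product of $k\ge C_d\log n$ mazes in $\mathbb Z^d$, each with at most $n$ cells, can be patrolled with $2$ bits and $V=1$. The algorithm, `PatrolProduct`, needs no map. It depends only on $d$, $n$, $k$, and, for each factor, one axis along which that factor has an edge.

`PatrolProduct` cuts most of the environment into boxes and sweeps them one at a time. The agent can tell the corners of a box apart, so it can use them as memory while it searches for the next box. The main difficulty is that the boxes must be recognizable from sensory input alone. Our partition leaves some vertices over, and the routes that collect them use up all four memory states where they cross a box. We use a code to make the leftovers so sparse that these routes avoid one another and also avoid a large face of every box.

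### Related Work

The closest work is [3], whose model we use. It treats products of paths, and for general lattice regions it records a bound of Fraigniaud et al. [12] that is linear in the diameter. Universal traversal and exploration sequences [1, 13] give memory logarithmic in the number of vertices. Applied one factor at a time, they patrol our products with $O_d(\log n+\log k)$ bits. We know of no earlier bound independent of the factors. For a single unknown maze, Budach [7] showed that no finite automaton suffices even in the plane, and Blum and Kozen [5] showed that two pebbles or a counter do suffice there.

Storing information in positions is a standard technique when several automata explore a grid [10]. Computing in space whose contents also serve another purpose is the theme of catalytic computation [8]. Related ideas yield counters that run through all words over an alphabet with very limited resources [2, 9]. Such counters can read their digits, whereas our agent sees only the walls next to it in each factor. Hamiltonian cycles in products of many bounded graphs are studied in [14]. Our problem has the additional requirement that a local rule must generate the tour.

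Several of our ingredients are borrowed. Lemma 4.1 is a variant of the grid algorithm of [3], and uses its idea of giving unused states a role in the next dimension. The code in Lemma 4.3 is a standard random code for the $q/(q-1)$ list-decoding problem [4, 11], and that lemma also uses the argument of Bondy's theorem on induced subsets [6]. Lemma 4.4 follows from [1] and is proved in the Appendix.

## 2 Problem Statement

A *maze* is a finite connected induced subgraph of $\mathbb Z^d$ with at least two vertices, which we call *cells*. The *view* at a cell $z$ of a maze $G$ is the nonempty set of unit vectors $e\in\{\pm e_1,\dots,\pm e_d\}$ with $z+e\in G$. The $i$th axis is *open* at $z$ if the view contains $e_i$ or $-e_i$.

The environment is a product $\mathcal P=G_1\times\dots\times G_k\subset\mathbb Z^{dk}$ of mazes. A step of the agent $\mathcal R$ changes its position in one factor to an adjacent cell. With sensing range $V=1$, the agent senses exactly the $k$-tuple of views at its current cells. We call this tuple the *pattern* of the vertex.

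A *$b$-bit algorithm* maps the current pattern and a state $mem\in\{0,\dots,2^b-1\}$ to a legal step and a new state. As in [3], the size of this table is not counted as memory. We write $(x\,|\,s)$ for the *configuration* in which $\mathcal R$ is at $x$ in state $s$.

**Definition 2.1.** An algorithm **patrols** $\mathcal P$ if, from every initial configuration, it visits all vertices of $\mathcal P$.

When describing algorithms we also allow $\mathcal R$ to *idle*, that is, to change state without moving. This adds no power. Idling does not change the pattern, so in a patrolling algorithm each sequence of idle actions can be merged with the step that follows it.

**Definition 2.2.** A **run** of a maze is a maximal segment of consecutive cells parallel to an axis. A **box** with $m$ **sides** is a subset of a product in which $m$ factors each range over a run of at least two cells, and all other factors are fixed. The **type** of a vertex of the box is the word in $\{\mathsf{lo},\mathsf{mid},\mathsf{hi}\}^m$ that records, for each side, whether the vertex is at its low end, in its interior, or at its high end.

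Sides are ordered by factor index. A *face* is obtained by fixing some sides at one of their ends. If $\mathcal R$ knows the factors and axes of the sides, it can read its type from the pattern.

## 3 Patrolling with 1 Bit of Memory

Let $G_0\subset\mathbb Z^2$ be the union of the following sets, where all intervals consist of integers:

- the room $[-50,50]^2$;
- the corridors $[-150,150]\times\{0\}$ and $\{0\}\times[-150,150]$;
- the crossbars $\{52\}\times[-2,2]$ and $[-2,2]\times\{52\}$.

**Theorem 3.1.** *For every $k\ge1$, no algorithm patrols $G_0^k$ with $1$ bit of memory and $V=1$.*

The proof concerns three views: $\mathsf h=\{\pm e_1\}$, seen inside horizontal corridors; $\mathsf v=\{\pm e_2\}$, seen inside vertical corridors; and $\mathsf x=\{\pm e_1,\pm e_2\}$, seen inside the room and at crossings. We first show that on any pattern made of these views, the bit is fully occupied with moving back and forth along one axis. We then show that this axis matches the pattern with another one.

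Suppose for contradiction that a $1$-bit algorithm patrols $G_0^k$. Fix a cycle $\mathcal C$ of configurations under this algorithm. By Definition 2.1, $\mathcal C$ visits every vertex.

**Lemma 3.2.** *For each $T\in\{\mathsf h,\mathsf v,\mathsf x\}^k$ there is an axis $\alpha(T)$ of $\mathbb Z^{2k}$ such that, on pattern $T$, the two states move along $\alpha(T)$ in opposite directions.*

*Proof.* In each factor with $T_i=\mathsf h$ or $T_i=\mathsf v$, choose one of the two dead ends of the corresponding long corridor. Label its last $50$ cells by their distance from the end. In each factor with $T_i=\mathsf x$, choose a corner of the room. Label the $50\times50$ cells at that corner by their distances from its two walls.

The product of these sets is a cube $[0,49]^D$, whose axes are precisely those along which $\mathcal R$ can move on pattern $T$. The choices let us orient each axis as we please. Within the cube, the pattern depends only on which coordinates are $0$, and it equals $T$ if none is. A vertex with all coordinates at most $48$ has no neighbor outside the cube.

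Call a vertex *deep* if all its coordinates lie in $[2,48]$. A deep vertex and all its neighbors have pattern $T$. Let $\tau:\{0,1\}\to\{0,1\}$ be the state update on pattern $T$, and call the states in its image *recurrent*. The cycle $\mathcal C$ visits deep vertices only in recurrent states.

If both states are recurrent and move in opposite directions, we are done. Otherwise the recurrent states use $j\in\{1,2\}$ axes, each in only one direction. Call these axes *main*, and orient the cube so that these moves increase the main coordinates. Let $U$ be the set of vertices whose main coordinates sum to at most $40$ and whose other coordinates lie in $[3,47]$. Put $S=45^{D-j}$. We show that $\mathcal C$ leaves $U$ more often than it enters $U$, which is impossible.

The cycle leaves $U$ from every deep vertex of $U$ with main sum $40$. This gives at least $S$ exits if $j=1$, and at least $37S$ exits if $j=2$.

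A step entering $U$ starts at a vertex whose main coordinates are at most $41$ and whose other coordinates lie in $[2,48]$. It cannot start at a deep vertex, since steps from deep vertices increase a main coordinate. Hence some main coordinate of its starting vertex is $0$ or $1$.

The main coordinates of that vertex determine its pattern, and together with the state they determine the direction of the step. Each choice of main coordinates and state therefore accounts for at most $S$ entries if the main sum is $41$. It accounts for at most $S/45$ entries if the main sum is at most $40$, because the step must then cross a specified end of one interval $[3,47]$.

For $j=1$ there are thus at most $4S/45<S$ entries. For $j=2$, there are $4$ eligible pairs of main coordinates with sum $41$, and at most $164$ with smaller sum. This gives at most $8S+328S/45<37S$ entries. $\square$

Suppose $\alpha(T)$ belongs to factor $i$. Define $T'$ by changing only $T_i$: exchange $\mathsf h\leftrightarrow\mathsf x$ if $\alpha(T)$ is horizontal, and $\mathsf v\leftrightarrow\mathsf x$ if it is vertical. Since $\alpha(T)$ is open in $T_i$, this defines a pattern $T'\ne T$.

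**Lemma 3.3.** $\alpha(T')=\alpha(T)$.

*Proof.* In each factor $j\ne i$, fix a cell that has view $T_j$ and whose neighbors also have view $T_j$. For $z\in G_0$, let $\hat z$ be the vertex with these cells and with $z$ in factor $i$.

Suppose $z$ has view $T_i$. The neighbors of $\hat z$ in the other factors have pattern $T$, and from them $\mathcal R$ moves only in factor $i$. Hence $\mathcal C$ must enter $\hat z$ by a step in factor $i$.

If $T_i=\mathsf h$, take $z=(51,0)$. Both neighbors of $z$ have view $\mathsf x$. So $\mathcal R$ makes a horizontal step in factor $i$ on pattern $T'$, and $\alpha(T')=\alpha(T)$. The case $T_i=\mathsf v$ is symmetric.

If $T_i=\mathsf x$, assume by symmetry that $\alpha(T)$ is horizontal, and take $z=(52,0)$. Its horizontal neighbors have view $\mathsf h$ and its vertical neighbors have view $\mathsf v$. If $\mathcal C$ entered $\hat z$ vertically, then the case already proved, applied to the pattern with $\mathsf v$ in factor $i$, would show that $\alpha(T)$ is vertical. So $\mathcal C$ enters horizontally, from a vertex of pattern $T'$. $\square$

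By Lemma 3.3, the map $T\mapsto T'$ is an involution without fixed points on a set of $3^k$ elements. This contradiction proves Theorem 3.1. $\square$

## 4 Patrolling with 2 Bits of Memory

We now give $\mathcal R$ four states. States $0$ and $1$ will sweep boxes, and states $2$ and $3$ will carry $\mathcal R$ from one box to another. We describe the components separately and then assemble them.

### Sweeping a Box

We need a sweep with a recognizable beginning and end, which can be interrupted at any chosen vertex.

**Lemma 4.1.** *For every $m\ge0$ and every corner $h\in\{\mathsf{lo},\mathsf{hi}\}^m$, there is a rule* `Sweep` *with states $0,1$ that reads only the type and is defined everywhere except at $(h\,|\,1)$. There is also a function $\mu$ from types to $\{0,1\}$ such that, in every box with $m$ sides:*

1. *every configuration leads to $(h\,|\,1)$ without leaving the box;*
2. *the walk from $(h\,|\,0)$ to $(h\,|\,1)$ passes through $(x\,|\,\mu(x))$ for every vertex $x$.*

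*Proof.* For $m=0$, idle from $0$ to $1$. For $m=1$, walk away from $h$ in state $0$, idle to state $1$ at the far end, and walk back. In both cases $\mu=0$.

For $m\ge2$ we first construct a partial rule with two properties.

- **(a)** The configurations where it is defined are closed under the rule, and they all lead into one cycle. This cycle contains every $(x\,|\,\mu(x))$.
- **(b)** Two specified disjoint one-dimensional faces are *spare*. This means that the rule is defined in only one state on the face, and in that state $\mathcal R$ walks along the face from one end to the other.

For $m=2$, picture the first side as horizontal and use the following rule.

- *Top row, state $0$:* move right. At the right end, move down into state $1$.
- *Bottom row, state $1$:* move left. At the left end, move up into state $0$.
- *Other rows, state $0$:* move right. At the right end, move left into state $1$.
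- *Other rows, state $1$:* move down at the right end, left in the interior, and up into state $0$ at the left end.

These configurations form one cycle, and the top and bottom rows are spare. Put $\mu=1$ on the bottom row and $\mu=0$ elsewhere.

To add a side, regard the new box as a stack of *floors*, each carrying the old rule and the old $\mu$. Let $E$ be one spare face of the old box, let $s$ be its state, and put $\bar s=1-s$. Let $z,z'$ be the first two vertices of $E$. On each floor make these changes.

- From $(z\,|\,s)$, go up one floor into state $\bar s$. On the top floor, go to $(z'\,|\,\bar s)$ instead.
- From $(z\,|\,\bar s)$, go to $(z'\,|\,s)$.
- From $(x\,|\,\bar s)$ with $x\in E\setminus\{z\}$, go down one floor in state $\bar s$. On the bottom floor, idle to $s$ instead.

Now $\mathcal R$ follows the old cycle from $(z'\,|\,s)$ to $(z\,|\,s)$ on each floor in turn, and then descends through the copies of $z'$. All defined configurations lead into this cycle, so (a) holds. The other spare face is untouched, and its copies on the top and bottom floors give (b).

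Finally, reflect sides and rename the states so that $h$ is the first vertex of a spare face whose state is $1$. Transfer the instruction at $(h\,|\,1)$ to the unused configuration $(h\,|\,0)$, and set $\mu(h)=0$. At every other unused configuration, idle to state $\mu$. $\square$

### Storing an Automaton in a Box

A *controller* is an automaton with state set $\{0,1\}^t$ that operates on some of the factors. In state $X$, seeing pattern $\pi$ in those factors, it makes a legal step or idle action $\sigma(X,\pi)$ and enters state $\delta(X,\pi)$. It *halts* when it enters the all-zero state $\mathbf 0$.

A *register* is a box with $r=2t+2$ sides, lying in factors on which the controller does not operate. Name its sides $f,g,X_1,\dots,X_t,Y_1,\dots,Y_t$. A side reads $1$ at its high end and $0$ elsewhere, so the position of $\mathcal R$ defines two words $X$ and $Y$.

A group of $t$ sides *spells* a word if each side is at the end prescribed by that word, low for $0$ and high for $1$. To *write* a word, take the first side that is not at its prescribed end and step toward that end. To *raise* or *lower* a side is to take one step along it. Table 1 defines the rule `Simulate`.

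| Type of $(f,g)$ | $mem$ | Action |
|---|---|---|
| $(\mathsf{lo},\mathsf{lo})$ | 2 | If the $Y$-sides spell $\delta(X,\pi)$, raise $f$; otherwise write that word on them |
| $(\mathsf{mid},\mathsf{lo})$ | 2 | Raise $f$ |
| $(\mathsf{hi},\mathsf{lo})$ | 2 | Perform $\sigma(X,\pi)$ and set $mem=3$ |
| $(\mathsf{hi},\mathsf{lo})$ | 3 | Raise $g$ and set $mem=2$ |
| $(\mathsf{hi},\mathsf{mid})$ | 2 | Raise $g$ |
| $(\mathsf{hi},\mathsf{hi})$ | 2 | If the $X$-sides spell $Y$, lower $f$; otherwise write $Y$ on them |
| $(\mathsf{mid},\mathsf{hi})$ | 2 | Lower $f$ |
| $(\mathsf{lo},\mathsf{hi})$ or $(\mathsf{lo},\mathsf{mid})$ | 2 | Lower $g$ |

**Table 1.** The rule `Simulate`. The state is unchanged unless indicated.

We say that $\mathcal R$ is *ready with $X$* if $mem=2$, the sides $f,g$ are low, and both groups of sides spell $X$. Being ready with $\mathbf 0$ means being at the all-low corner in state $2$. We call this the *halting configuration*, and exclude it from Table 1. To *launch* the controller is to execute the first row of the table at the all-low corner and set $mem=2$.

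**Lemma 4.2.**

1. *Suppose $\mathcal R$ is ready with $X\neq\mathbf 0$, or launches the controller with $X=\mathbf 0$. Then* `Simulate` *performs $\sigma(X,\pi)$ and makes $\mathcal R$ ready with $\delta(X,\pi)$, without meeting the halting configuration earlier.*
2. *From any configuration in the register,* `Simulate` *reaches a ready configuration or one to which Table 1 does not apply.*

*Proof.* While a word is being written, the data that determine it do not change. Hence writing terminates, and $(f,g)$ travels around the boundary of its square. One lap starting from $(\mathsf{lo},\mathsf{lo})$ writes $\delta(X,\pi)$ on the $Y$-sides, performs $\sigma(X,\pi)$, and copies $Y$ to the $X$-sides. So every complete lap ends in a ready configuration.

In (1), the all-low corner could be met prematurely only while the $Y$-sides are being written. If $X\neq\mathbf 0$, some $X$-side is high throughout. After a launch, the sides being written only rise. $\square$

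### Partitioning a Product into Boxes

The next lemma is the core of the construction. It covers a product by boxes and by disjoint lines, while keeping a register in every box free of lines.

**Lemma 4.3.** *For every $d$ there is a constant $c_d$ such that for every $r\ge1$ there is an $a\le c_dr$ with the following property. Every product $\mathcal A$ of $a$ mazes in $\mathbb Z^d$ admits*

- *a partition into boxes and single vertices, the latter called **strays**;*
- *an $r$-dimensional face in each box, called its **register**;*
- *a family of pairwise disjoint directed one-sided boxes, called **spurs**,*

*such that:*

1. *every stray lies on a spur, and no spur starts at a stray;*
2. *no spur meets a register;*
3. *by a rule depending only on $d$ and $r$, the pattern of a vertex determines whether it is a stray, the sides and register of its box if it is not, and the direction of the spur through it if there is one.*

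The idea is to guess an axis in each of many factors, and to use the first few correct guesses as the sides of a box. The guesses depend on the views in other factors, in such a way that only a few nearby patterns can guess badly together.

*Proof.* **Parameters.** Put
$$q=4^d,\qquad \ell=16d^2,\qquad p=q\ell,\qquad m=p+r.$$
Choose an integer $\lambda$, depending only on $d$, with $\lambda\ge32d\ln(3q^2\lambda)$. Put
$$K=\lambda m,\qquad a=p+qK,\qquad N=(3q^2\lambda)^{2m}.$$
Then $a\le2q\lambda m\le 2q\lambda(p+1)r$. Also $K\ge2dm$ and $\ln N\le K/(16d)$.

Divide the factors into $p$ *selectors* and $q$ groups $F_0,\dots,F_{q-1}$ of $K$ factors each. In this proof a pattern is any $a$-tuple of views, whether or not it occurs in $\mathcal A$. Number the views by distinct residues modulo $q$. The *class* $c$ of a pattern is the sum of its selector views modulo $q$. Its *key* is its restriction to the factors outside $F_c$.

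At most $\binom a{2m}q^{2m}\le N$ keys of a class lie within Hamming distance $2m$ of a given key, counting the key itself. We can therefore greedily color the keys of each class with $N$ colors, so that distinct keys at distance at most $2m$ get different colors.

**The code.** There are words $\gamma_1,\dots,\gamma_N\in[d]^K$ such that, for every $w\in[d]^K$, fewer than $\ell$ of the indices $\nu$ have $\gamma_\nu$ agreeing with $w$ in fewer than $m$ places.

To see this, choose the words independently and uniformly. The number of agreements with a fixed $w$ is binomial with mean $K/d\ge2m$. By Chernoff's bound, it is below $m$ with probability at most $\exp(-K/(8d))$. The probability that the desired property fails is at most
$$d^KN^\ell \exp\Big(-\frac{\ell K}{8d}\Big)\le\exp\Big(K\ln d-\frac{\ell K}{16d}\Big)=\exp\big(K(\ln d-d)\big)<1.$$

**Boxes.** Consider a pattern of class $c$ whose key has color $\nu$. The $i$th factor of $F_c$ is a *hit* if axis $\gamma_\nu(i)$ is open in its view. A pattern with fewer than $m$ hits is *stray*, and so are the vertices that have it.

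For any other vertex, let the first $m$ hits range over their runs along the guessed axes. This gives a box. Moving inside it changes neither the key nor the set of hits, so all its vertices define the same box. These boxes therefore partition the non-stray vertices.

We will use the following fact twice.

> $(*)$ A set of stray patterns of the same class $c$, which agree on $F_c$ and pairwise differ in at most $2m$ factors, has fewer than $\ell$ members.

Indeed, their keys have distinct colors. Form $w\in[d]^K$ by choosing an open axis in each of the common views on $F_c$. Every agreement with $w$ is a hit, so each of these colors has fewer than $m$ agreements with $w$. There are fewer than $\ell$ such colors.

**Spurs.** Write a pattern as $(u,v)$, where $u$ lists the selector views and $v$ lists the others. Let $\Lambda(v)$ be the set of $u$ for which $(u,v)$ is stray. Applying $(*)$ to each class gives $|\Lambda(v)|<q\ell=p$.

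There is a selector $i(v)$ such that no two members of $\Lambda(v)$ differ only at $i(v)$. Otherwise, choose one such pair for each selector. These $p$ edges on fewer than $p$ vertices contain a cycle. Going around the cycle would change the selector of any one of its edges exactly once, which is impossible.

For each stray pattern $(u,v)$, choose a unit vector $e$ such that $-e$ belongs to the view $u_{i(v)}$. Let $Z(u,v)$ consist of the patterns that agree with $(u,v)$ outside factor $i(v)$ and have the axis of $e$ open in that factor. By the choice of $i(v)$, these sets are pairwise disjoint, and $(u,v)$ is the only stray pattern in $Z(u,v)$.

The vertices with patterns in $Z(u,v)$ form a disjoint union of one-sided boxes, parallel to $e$ in factor $i(v)$. Direct them by $e$ and declare them spurs. The first vertex of such a spur lacks $-e$ in that factor, so its pattern is not $(u,v)$. This proves (1).

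**Registers.** Fix a box of class $c_0$, and let $I\subset F_{c_0}$ be the factors of its sides. Its vertices have a common pattern outside $I$. Call a stray pattern a *threat* if its class is not $c_0$ and it agrees with this common pattern outside $I$ and the selectors. Threats of class $c$ agree on $F_c$, and pairwise differ in at most $p+m\le2m$ factors. By $(*)$, there are fewer than $p$ threats.

Suppose a vertex of the box lies on a spur. Its pattern then differs from a stray pattern in exactly one factor, which is a selector. Changing one selector changes the class, so that stray pattern is a threat. The vertex has the same views on $I$ as this threat.

Fixing the first $p$ sides of the box at ends gives $2^p$ disjoint faces of dimension $r$. The views of a threat are compatible with at most one of these faces. Take the first face that is compatible with no threat as the register. This proves (2).

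All choices were made in terms of patterns, and the choice of register used only data that are constant on the box. This proves (3). $\square$

We call the all-low corner of a register the *home* of its box. By (1), not every vertex is a stray, so at least one home exists.

### The Algorithm

Our controllers use the following subroutine, proved in the Appendix. Fix an order on views in which those containing $e_1$ come first. Order the cells of a maze by view, breaking ties lexicographically.

**Lemma 4.4.** *For every $d$, $n\ge 2$ and set of views $S$, there is a procedure* `Next` *with $O_d(\log n)$ bits of memory that has the following properties in every maze in $\mathbb Z^d$ with at most $n$ cells. Called at a cell with view in $S$, it moves to the cyclically next such cell and reports whether it wrapped around. From an arbitrary cell and internal state, it terminates.*

Assume that every factor of $\mathcal P$ has at most $n$ cells and has an edge parallel to $e_1$. We will choose $t=O_d(\log n+\log k)$. Put $r=2t+2$ and take $a$ from Lemma 4.3. Write $\mathcal P=\mathcal A\times\mathcal B$, where $\mathcal A$ consists of the first $a$ factors, and assume for now that $\mathcal B$ has at least $r+2$ factors. We write vertices as $(x,y)$ and number the factors of $\mathcal B$ from $1$.

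Partition each factor of $\mathcal B$ into its runs parallel to $e_1$, including runs of one cell. The products of these runs partition $\mathcal B$ into boxes, possibly with no sides. We call their all-low corners *bases*. Thus $y$ is a base exactly when none of its views contains $-e_1$. In the *first base*, each factor is at its first cell lacking $-e_1$. By our order on views, all runs through the first base parallel to $e_1$ have at least two cells.

A *tile* is the product of a box or stray of $\mathcal A$ with a box of $\mathcal B$. It is *large* in the first case and *stray* in the second. The tiles are boxes that partition $\mathcal P$. The *anchor* of a tile is its corner $(x,y)$ in which $x$ is the home or the stray and $y$ is the base. In each tile we use `Sweep` with $h$ equal to the anchor.

Let $W$ be the set of $y\in\mathcal B$ whose first two views both contain $-e_1$. No base lies in $W$. We use two controllers, and $W$ tells $\mathcal R$ which of them is running.

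- `Inner` operates on $\mathcal B$. It is *available* when $y\notin W$ and $x$ lies in a register, and it is stored in that register.
- `Outer` operates on $\mathcal A$. It is *available* when $y\in W$ and the first axis is open in factors $3,\dots,r+2$ of $\mathcal B$. It is stored in the runs along that axis in those factors.

**The controller `Outer`** has an initial state $X^*\ne\mathbf 0$. If $x$ lies in a register, it first lowers the sides of that register until it reaches the home. It then repeats the following increment, and halts as soon as an increment ends at a home: call `Next`, with all views allowed, on factors $1,2,\dots$ of $\mathcal A$, until some call does not wrap around or all factors have been treated. The increments run cyclically through $\mathcal A$ like an odometer, so they define a cyclic order on the homes.

**The controller `Inner`** starts in state $\mathbf 0$. It calls `Next`, with $S$ the set of views lacking $-e_1$, on factors $1,2,\dots$ of $\mathcal B$. It halts as soon as a call does not wrap around. If all calls wrap around, $y$ is now the first base, and `Inner` hands over control as follows.

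1. In factors $3,\dots,r+2$, move to their high ends the side $f$ and those $Y$-sides needed to spell $X^*$.
2. Step by $e_1$ in factor $1$.
3. Step by $e_1$ in factor $2$, and enter state $\mathbf 0$.

Each controller needs a factor index, the memory of `Next`, and a constant number of further bits. So $t=O_d(\log n+\log k)$ bits suffice for both. We send unused controller states to $\mathbf 0$, and replace blocked steps by idling.

Both controllers halt from every state and position. For `Inner` this follows from Lemma 4.4. For `Outer`, the increment in progress terminates, all later increments are correct, and a home exists.

Table 2 defines `PatrolProduct`. To *advance* on a spur means to step forward along it and set $mem=2$, or, at its last vertex, to idle to state $3$. By Lemma 4.3(3), every condition and action in the table is determined by the pattern and the state.

| Row | Condition | Action |
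|---|---|---|
| 1 | $x$ starts a spur, $y$ is a base, $mem=\mu(x,y)$ | Idle to state $2$ |
| 2 | $x$ is a home, $y$ is a base, $mem=1$ | Launch `Inner` |
| 3 | $x$ is a stray, $y$ is a base, $mem=1$ | Advance |
| 4 | $mem\in\{0,1\}$ | Follow `Sweep` in the current tile |
| 5 | $x$ is on a spur, $y$ is a base, $mem=2$ | If $x$ is a stray, idle to state $0$; otherwise advance |
| 6 | $x$ is on a spur, $y$ is a base, $mem=3$ | If $x$ starts the spur, perform the action of `Sweep` for state $\mu(x,y)$; otherwise step backward along the spur |
| 7 | A controller is available and in its halting configuration | If $x$ is a home and $y$ is not a base, step by $-e_1$ in the first factor of $\mathcal B$ that allows it; otherwise idle to state $0$ |
| 8 | A controller is available and Table 1 applies | Follow `Simulate` |
| 9 | Otherwise | Idle to state $0$ |

**Table 2.** The algorithm `PatrolProduct`. The first applicable row is used.

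States $2$ and $3$ serve three purposes: spurs, `Inner` and `Outer`. These occur on disjoint sets of vertices. Indeed, spurs avoid registers, no base lies in $W$, and `Inner` is unavailable in $W$.

**Lemma 4.5.** `PatrolProduct` *patrols $\mathcal P$.*

*Proof.* We establish three facts.

**(a) A sweep of a large tile finishes, and collects the stray tiles attached to it.** The sweep is interrupted only by row 1, at a vertex $(x,y)$ where $x$ starts a spur and $y$ is a base. The agent then walks along the spur with $y$ fixed.

At each stray, row 5 starts a sweep of the stray tile from its anchor. No spur starts at a stray, so this sweep is not interrupted. When it ends, row 3 continues the walk. From the end of the spur, row 6 brings $\mathcal R$ back and resumes the original sweep.

By Lemma 4.1, every configuration with $mem\in\{0,1\}$ therefore leads to the anchor of a large tile in state $1$. Moreover, a sweep that starts at such an anchor in state $0$ visits the whole tile and makes all of its detours.

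**(b) Large tiles are swept in cyclic order.** Suppose $\mathcal R$ is at the anchor $(x,y)$ of a large tile in state $1$. Row 2 launches `Inner`. During its calls to `Next`, at most one factor of $\mathcal B$ is away from the low end of its run. So $y$ stays outside $W$, and Lemma 4.2(1) applies.

If $y$ was not the last base in odometer order, `Inner` halts at the next base, with $x$ back at its home. Row 7 then starts the sweep of that tile.

If $y$ was the last base, `Inner` performs the handover. Only its final step enters $W$. That step is made by the third row of Table 1, so it leaves $\mathcal R$ in state $3$. Now `Outer` is available. In its register, $(f,g)=(\mathsf{hi},\mathsf{lo})$ and the $Y$-sides spell $X^*$. Table 1 continues from its fourth row and makes $\mathcal R$ ready with $X^*$.

At this moment $x$ still lies in the register of the old box. Hence `Outer` moves $x$ to the next home and halts. Its register is then all low, so $y$ differs from the first base only by one step in each of factors $1$ and $2$.

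Row 7 undoes the step in factor $1$. Now $y\notin W$, $x$ is a home and $mem=2$, which is the halting configuration of `Inner`. So row 7 also undoes the step in factor $2$, and then starts the sweep of the new tile.

Thus $\mathcal R$ runs through all pairs consisting of a home and a base, and sweeps every large tile from its anchor. Since every stray lies on a spur that starts in a box, (a) shows that it also sweeps every stray tile.

**(c) Every configuration leads to one with $mem\in\{0,1\}$.** This is immediate for row 9. It holds for rows 5 and 6 because spurs are finite.

Row 7 either idles to state $0$ or lowers a factor of $\mathcal B$ while $x$ is a home. In the latter case $\mathcal R$ is again in a halting configuration. Indeed, in $W$ the lowered factor is factor $1$, which leaves the register of `Outer` unchanged. Outside $W$, being at a home in state $2$ is the halting configuration of `Inner`, and lowering never re-enters $W$. So row 7 eventually idles to state $0$.

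For row 8, we use Lemma 4.2 and the fact that both controllers always halt. A simulation of `Outer` keeps `Outer` available, so it ends in row 7 or row 9. A simulation of `Inner` ends in row 7, in row 9, or by entering $W$. In the last case one of the preceding cases applies.

By (c) and (a), every initial configuration leads to the anchor of a large tile in state $1$. By (b), $\mathcal R$ then visits every vertex. $\square$

We can now state the main result of this section.

**Theorem 4.6.** *For every $d$ there is a constant $C_d$ such that the following holds whenever $n\ge2$ and $k\ge C_d\log_2 n$. Every product $\mathcal P$ of $k$ mazes in $\mathbb Z^d$, each with at most $n$ cells, can be patrolled with $2$ bits of memory and $V=1$. From any configuration, all vertices are visited within $4|\mathcal P|$ steps. The algorithm depends only on $d,n,k$ and, for each factor, one axis along which it has an edge.*

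*Proof.* Rename the axes within each factor so that the given axis is the first. The construction requires $k\ge a+r+2$. We have $a+r+2\le c'_d(\log_2n+\log_2k)$ for a constant $c'_d$, so the requirement holds when $C_d$ is large enough. Lemma 4.5 now applies, and idle actions are removed as in Section 2. There are $4|\mathcal P|$ configurations, so any vertex that is ever visited is visited within that many steps. $\square$

## 5 Discussion

Theorems 3.1 and 4.6 answer our question for $V=1$. Every maze has $\mathrm{bits}(G^k)\le2$ for all sufficiently large $k$, and equality holds for $G_0$. The size and shape of a maze determine how many factors are needed before two bits suffice.

Some condition on the number of factors is necessary. Let $G$ be the star consisting of the origin of $\mathbb Z^d$ and its $2d$ neighbors. In $G^k$, the $(2d)^k$ vertices made up entirely of leaves have only $k(2d)^{k-1}$ neighbors. A cycle of configurations leaves these vertices for distinct configurations, so a patrolling algorithm with $s$ states must have $sk\ge2d$. In particular, $\mathrm{bits}(G)\ge\log_2(2d)$.

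Several questions remain open. Our constant $C_d$ is exponential in $d$, and we have not shown that logarithmically many factors are needed in fixed dimension. If one counts states rather than whole bits, our results leave open whether three states suffice for all high powers. Finally, the proof of Theorem 3.1 relies on the agent being unable to see a crossing before entering it. We do not know whether $V=2$ allows one bit to patrol all sufficiently high powers of every maze.

## Appendix: Finding the Next Cell

We prove Lemma 4.4 using the random-walk argument of [1].

Follow a uniformly random sequence of unit vectors, ignoring blocked steps. This is a random walk on the maze, with loops added to make every degree $2d$. The expected commute time across an edge is at most $2dn$. Summing over a spanning tree bounds the expected cover time by $2dn^2$. By Markov's inequality, applied to consecutive segments, a sequence of length $4dn^2L$ fails to cover the maze with probability at most $2^{-L}$.

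Up to translation, there are at most $(2d)^{2n}$ mazes with at most $n$ cells and a marked starting cell, since each is traced by a walk of length $2n$. Taking $L>2n\log_2(2d)$, we obtain one sequence of length $O_d(n^3)$ that covers all of them.

The procedure `Next` follows this sequence twice, keeping track of its displacement from the cell where it was called. Views and displacements suffice to compare cells in our order. During the first pass, it records the first cell with view in $S$, and also the first such cell after the starting cell, if there is one. These determine the destination and whether it wraps around. During the second pass, it stops when its displacement equals that of the destination, or when the sequence ends.

The pass number, the position in the sequence, and a constant number of views and displacements take $O_d(\log n)$ bits. We store displacement coordinates modulo $2n+1$, with representatives in $[-n,n]$, so that updates are defined in every internal state. The position in the two passes advances at every transition, so the procedure terminates from any cell and internal state. $\square$
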